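# Tight Exponents for Monotone Approximation Schemes for Single-Source Multiobjective Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-source shortest paths with a fixed number $d\ge2$ of objectives. On an acyclic digraph with $m$ edges and depth $h$, the FPTAS of Tsaggouris and Zaroliagis spends about $(h/\varepsilon)^{d-1}$ operations per edge, although an approximate Pareto curve needs only about $\varepsilon^{-(d-1)}$ points. The difference pays for rounding errors that accumulate along a path. We determine how much of it can be saved by *monotone dynamic programs*, whose data flow is fixed in advance and whose steps are arbitrary non-decreasing real functions. To test one budget vector at all nodes within a factor $1+\varepsilon$, such programs need
$$m\left(\min\{\sqrt h/\varepsilon,\ 1/\varepsilon^{2}\}\right)^{d-1}$$
operations in the worst case, up to polylogarithmic factors and an arbitrarily small power of $\varepsilon$. This many operations also suffice, up to a constant factor. Hence, in this model, the dependence on the depth can be removed only by squaring the dependence on $1/\varepsilon$. The lower bound is unconditional and holds for randomized monotone real circuits. It carries over, in the same model, to single-source constrained optimal paths and non-additive shortest paths.

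## 1 Introduction

In the multiobjective shortest path problem (MOSP), each edge of a digraph with $n$ nodes and $m$ edges carries $d$ positive costs, and one asks for the trade-off among the resulting path costs. The exact trade-off can be exponentially large. Papadimitriou and Yannakakis [14] showed that a small set of solutions always represents it within a factor $1+\varepsilon$. For paths, $O((\log(nC^{max})/\varepsilon)^{d-1})$ solutions suffice, where $C^{max}$ is the largest ratio between two edge costs in one objective.

Ideally, an algorithm would keep a table of this size at each node and pass it once over each edge. The obstacle is that a table must be rounded again after every edge, and the errors add up. In this paper we determine the cost of this obstacle for a broad class of dynamic programs.

### 1.1 Multiobjective Shortest Paths

Tsaggouris and Zaroliagis [19], improving on Warburton [21], gave a single-source FPTAS that runs in time $O(m(n\log(nC^{max})/\varepsilon)^{d-1})$ on directed acyclic graphs (DAGs). It controls the error by making the table $n$ times finer in each of $d-1$ directions. This factor $n$ can be replaced by the *depth* $h$, the largest number of edges on a path.

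For $d=2$, Ashvinkumar, Bernstein and Karczmarz [3] reduced the dependence on $n$. Recently, Ashvinkumar [2] solved the single-source constrained problem, with error allowed in all $d$ objectives, in time $\tilde O(m\log(nC^{max})/\varepsilon^{4d+1})$. His recurrence takes averages of table entries as well as minima. He notes that the exponent of $1/\varepsilon$ can be improved. It is thus natural to ask whether some recurrence achieves the ideal bound $\tilde O(m/\varepsilon^{d-1})$.

Known lower bounds do not answer this question. The bound of Abboud et al. [1] for two objectives does not exceed $1/\varepsilon$, and it assumes the Strong Exponential Time Hypothesis, which has since been refuted (see [13]). Jukna and Seiwert [10] prove unconditional bounds for approximating $(\min,+)$ circuits, but for other problems. Wang [20] proves that errors must accumulate in deterministic streaming algorithms for approximate counting, a much more restricted model.

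Our main result (Section 3) is that no monotone recurrence achieves the ideal bound. We study the single-source GAP problem, which asks for one bit per node: can the node be reached within a given budget vector, up to a factor $1+\varepsilon$? Put
$$R=\min\{\sqrt h,\ 1/\varepsilon\}.$$
For every fixed $\gamma>0$ and all sufficiently large $R$, we construct DAGs on which every monotone real circuit for GAP has size $\Omega(m\,\varepsilon^{-(d-1)}R^{d-1-\gamma}/\log^5n)$. A simple recurrence with $O(m(R/\varepsilon)^{d-1})$ operations shows that the exponents are tight. Table 1 compares the bounds.

| | Best previous | This work |
|---|---|---|
| Upper bound | $O(m(h\log(nC^{max})/\varepsilon)^{d-1})$ [19]; $\tilde O(m\log(nC^{max})/\varepsilon^{4d+1})$ [2] | $O(m(R/\varepsilon)^{d-1})$ |
| Lower bound, monotone circuits | input and output size | $\Omega(m\,\varepsilon^{-(d-1)}R^{d-1-\gamma}/\log^5n)$ |

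Table 1: Single-source GAP on DAGs of depth $h$. The algorithms of [2, 19] solve more general problems than GAP.

Consequently, for $\alpha,\beta\ge0$, monotone circuits of size $m\,n^{o(1)}h^\alpha\varepsilon^{-\beta}$ exist for all DAGs if and only if
$$\beta\ge d-1\qquad\text{and}\qquad 2\alpha+\beta\ge2(d-1).$$
The bound of [19] is the point $(\alpha,\beta)=(d-1,d-1)$. Its first exponent can be halved for free. Every further reduction must be paid for in $\beta$, until $\beta=2(d-1)$ at $\alpha=0$. In particular, for two objectives a near-linear monotone scheme needs essentially $m/\varepsilon^2$ operations.

The model contains the recurrence of [2] on DAGs and the fixed-grid form of [19]. It does not contain algorithms whose memory accesses depend on the values they compute. Section 2 makes this precise.

The idea of the proof is as follows. In a negative input, the reachable costs avoid a corner of the cost space. A positive input is a single path whose cost lies inside the corner. Suppose that one gate distinguishes two such pairs, located at distance $\delta$ from each other. Then it also distinguishes one of the two crossed pairs, in which the path is displaced by $\delta$ relative to the corner. The circuit chooses the sign of the displacement, but we choose its direction, and orthogonal choices give a total displacement of $\delta\sqrt h$. This must stay below $\varepsilon$. Each step also uses $\delta$ of the budget, which is why the effect saturates at $\delta=\varepsilon^2$.

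The orthogonal strategy comes from Spencer's balancing game [17]; see also Kohn and Serfaty [11]. A similar square-root law is known for monotone difference schemes in numerical analysis [5, 18]. Our treatment of arbitrary circuits draws on the approximation method [16], on bottleneck counting [8], and on dag-like lifting [6, 12]. The additional difficulty here is that we cannot afford to lose any fixed power of $h$ or $1/\varepsilon$.

### 1.2 Applications

The lower bound transfers to the single-source versions of two problems treated in [19].

**Multiple Constrained Optimal Paths.** Here one cost is minimized subject to bounds on the others. For $d=2$ this is the restricted shortest path problem [7, 9]. We show (Section 4.1) that monotone programs obey the same lower bound, even if they may err in the objective as well as in the constraints.

**Non-Additive Shortest Paths.** For a polynomial utility of degree $\Delta$, the running time in [19] contains the factor $\Delta^{d-1}$. We show (Section 4.2) that a monotone program that is near-linear in $m$ needs essentially $\Delta^{2(d-1)}$, even for a 2-approximation.

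## 2 Preliminaries

Throughout, $d\ge2$ is fixed and $0<\varepsilon\le1$. Vectors are compared coordinatewise, $\mathbf 1$ is the all-ones vector, $e_i$ is the $i$-th unit vector, and $|\cdot|$ is the Euclidean norm. The positive part of a vector $x$ is $x_+$.

Fix a DAG $G=(V,E)$, possibly with parallel edges, a source $s$ that reaches all nodes, positive cost vectors $\mathbf c(e)\in\mathbb R^d$, and a budget $N$. The input of **GAP** is one bit per edge, saying whether the edge is *available*. The output is one bit per node $t$. It must be

- 1 if some available $s$-$t$ path $p$ has $\mathbf c(p)\le N\mathbf 1$, and
- 0 if no available $s$-$t$ path has $\mathbf c(p)\le(1+\varepsilon)N\mathbf 1$.

Unequal budgets reduce to this case by scaling. The answers can be read off from $(1+\varepsilon)$-Pareto sets of the available subgraph.

A *monotone circuit* is a monotone real circuit in the sense of Pudlák [15]. It is a sequence of gates $1,\dots,S$. Each gate is either an input or an *internal* gate, which applies an arbitrary non-decreasing function $\mathbb R^2\to\mathbb R$ to two earlier gates, its *children*. The size is $S$. A *randomized* circuit of size $S$ is a distribution over circuits of size at most $S$ such that, on every input, each output is correct with probability at least $2/3$.

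The circuit may depend arbitrarily on $G,\mathbf c,N$ and $\varepsilon$, and its wiring need not follow the graph. It can take minima, maxima, sums and averages, and it can round and apply thresholds, all with unlimited precision. A recurrence on costs is put in this form by negating all its values.

Thus the model contains rounded dynamic programs, repeated squaring, and the recurrence of [2] evaluated in topological order. It also contains the *fixed-grid form* of the algorithm of [19], in which a cell stores only the last cost of its label and the other costs are rounded up to the corner of the cell. That form has the same analysis as the original. The original files each label under its actual costs, so its data flow is not fixed and it is not itself a circuit.

## 3 Single-Source Multiobjective Shortest Paths

We first describe the hard instances. We then show that a small circuit yields a coloring with few colors, and finally that many colors are needed.

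Let $J\ge1$ be a constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$ and $J$. Let $B$ be a sufficiently large power of two with $B^{J+7}\le1/\varepsilon$, and put
$$\Lambda=B^{2J+2},\qquad N=\lfloor\Lambda/\varepsilon\rfloor,\qquad r_\ell=\Lambda B^{-\ell}.$$
Note that $\varepsilon N\le\Lambda$, that $\Lambda B^{J+7}\le N\le\varepsilon^{-3}$, and that $r_J^2=B^2\Lambda$.

### 3.1 The hard instances

The graph has layers $1,\dots,H$, and layer $j$ has a set $Z_j$ of cost vectors. The layers are grouped as follows.

- For $1\le\ell\le J$, an *$\ell$-shift* is a run of layers with cost sets $\mathbf 1+\{0,2^i\}^d$, for $0\le i<\log_2r_{\ell-1}$. The choices of one cost per layer correspond bijectively to the points of the cube $\{0,\dots,r_{\ell-1}-1\}^d$. We call this point the *value* of the shift. The total cost of the shift is its value plus a fixed vector.
- A *$J$-block* is a $J$-shift followed by one *test layer*, with cost set $\{\mathbf 1\}$.
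- For $1\le\ell<J$, an *$\ell$-block* is an $\ell$-shift followed by $B^2$ consecutive $(\ell+1)$-blocks.

Layer 1 has $Z_1=\{1,\dots,\lfloor N/2\rfloor\}^d$. We call it the *0-shift*, and its value is the chosen cost. It is followed by $B^7$ consecutive 1-blocks and by a last layer with cost set $\{\mathbf 1\}$.

There are $B^{2\ell+5}$ $\ell$-blocks and $T=B^{2J+5}$ test layers, and $H=O(T\log B)$. In each coordinate, the layers after the first cost $O(\Lambda B^{J+6})$ in total. Hence the numbers
$$\sigma_j=\sum_{i>j}\max_{z\in Z_i}\|z\|_\infty\qquad(0\le j\le H)$$
are all smaller than $N$.

Choose integers $w\ge D\ge(\varepsilon^{-1}\log w)^\kappa$ with $w\ge2$, where $\kappa$ is a sufficiently large constant. Layer $j$ has a set $V_j$ of $w$ nodes. Join consecutive layers by *any* simple $D$-regular bipartite graph, whose edges we call *links*. The edges of $G$ are:

- an edge $(s,v)$ of cost $z$, for each $v\in V_1$ and $z\in Z_1$;
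- an edge $(v,v')$ of cost $z$, for each link from $v\in V_{j-1}$ to $v'\in V_j$ and each $z\in Z_j$;
- a *target edge* of cost $N\mathbf 1-y$ from $v$ to a new node $t_{v,y}$, for each $v\in V_H$ and $y\in\{0,\dots,N-1\}^d$.

Then $m=\Theta(HwD)$, $\log n=\Theta(\log w)$, and the depth is $H+1\le B^{2J+6}$.

We use two kinds of inputs, and target edges are available in both. A path $p$ from $s$ to a node $v\in V_H$ defines the input in which the only other available edges are those of $p$. On this input, the output at $t_{v,\mathbf c(p)}$ must be 1.

Let $\Gamma=\{-N,\dots,N\}^d$. A *marking* $Y$ assigns a symbol of $\Gamma\cup\{*\}$ to each node of $V_1\cup\dots\cup V_H$. It defines the following input.

- Every edge into a node marked $*$ is available.
- An edge $(s,v)$ of cost $z$ with $Y(v)=y\in\Gamma$ is available iff $z\not\le y+\Lambda\mathbf 1$.
- An edge $(v,v')$ between layers, of cost $z$ and with $Y(v')=y\in\Gamma$, is available iff $Y(v)=y-z$.

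By induction on the layer, every available path to a node marked $y\in\Gamma$ has cost $\not\le y+\Lambda\mathbf 1$. Since $\varepsilon N\le\Lambda$, the output at $t_{v,y}$ must be 0 whenever $Y(v)=y$.

We write $g(p)$ and $g(Y)$ for the value of gate $g$ on these inputs. In a *random marking* the nodes are marked independently: by $*$ with probability $1/2$, and by each $y\in\Gamma$ with probability $\theta=1/(2|\Gamma|)$. Note that $1/\theta=O(\varepsilon^{-3d})$, so $\theta\ge1/w$.

A *track* is a sequence $(v_1,\dots,v_H)$ of linked nodes $v_j\in V_j$. A *random path* follows a uniformly random track and has independent uniform costs $z_j\in Z_j$.

### 3.2 From circuits to colorings

In this subsection and the next, fix a deterministic monotone circuit of size $S\le wD^{3/2}$. We assume that, with probability at least $1-w^{-4}$, all its outputs are correct on a random marking, and that the same holds for a random path. Let $\mathcal Y_0$ be the set of markings on which all outputs are correct.

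The first lemma says that only a few nodes matter for keeping a gate's value low. Far fewer matter if the new marks are all $*$, and this is what will make the final bound tight.

**Lemma 1** *There are sets $\mathcal Y_0\supseteq\mathcal Y_1\supseteq\dots\supseteq\mathcal Y_S$ with $\Pr[\mathcal Y_S]\ge1-3w^{-4}$, and for each internal gate $g$ there are node sets $C_g\subseteq W_g$ with*
$$|C_g|=O(\log^2w),\qquad|W_g|=O(\theta^{-5}\log^2w),$$
*such that the following holds. Let $Y\in\mathcal Y_g$, and let $M$ be a partial marking of at most two nodes. Suppose that either*

*(a) $M$ agrees with $Y$ on those of its nodes that lie in $W_g$, or*

*(b) $M$ uses only $*$, and agrees with $Y$ on those of its nodes that lie in $C_g$.*

*Then some $Y'\in\mathcal Y_{g-1}$ extends $M$ and satisfies $g(Y')\le g(Y)$.*

**Proof.** Let $\mu=w^{-10}$. For an input gate put $\mathcal Y_g=\mathcal Y_{g-1}$.

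For an internal gate $g$, consider each partial marking $M'$ of at most one node. List the members of $\mathcal Y_{g-1}$ that extend $M'$ in non-decreasing order of $g$. Let $\mathcal D(M')$ be the shortest initial segment of probability at least $\mu$. If there is none, let $\mathcal D(M')$ be the whole list and call $M'$ *light*. Obtain $\mathcal Y_g$ from $\mathcal Y_{g-1}$ by deleting all the sets $\mathcal D(M')$.

A single marking has probability at most $2^{-w}\le\mu$, so each deleted set has probability at most $2\mu$. There are at most $w^3$ gates and at most $w^3$ choices of $M'$, which gives the bound on $\Pr[\mathcal Y_S]$. Moreover, if $Y\in\mathcal Y_g$ extends $M'$, then $M'$ is not light, and $g\le g(Y)$ on $\mathcal D(M')$.

Let $\Sigma$ be either $\Gamma\cup\{*\}$ or $\{*\}$, and let $\theta_\Sigma$ be the least probability of a symbol in $\Sigma$. Suppose that $M'$ is not light. Call a $\Sigma$-marking of one or two nodes outside the domain of $M'$ *missing* if no member of $\mathcal D(M')$ extends it. Take a maximal family of missing markings with disjoint domains. If it has $k$ members, then independence gives $\mu\le(1-\theta_\Sigma^2)^k$. Hence the union $X(M')$ of these domains has size $O(\theta_\Sigma^{-2}\log w)$. By maximality, it meets the domain of every missing marking. For light $M'$, put $X(M')=\emptyset$. Define
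$$X^\Sigma=X(\emptyset)\ \cup\bigcup_{v\in X(\emptyset),\ y\in\Sigma}X(v\mapsto y).$$

Let $M$ be a $\Sigma$-marking of at most two nodes that agrees with $Y$ on its nodes in $X^\Sigma$. If its domain avoids $X(\emptyset)$, we find $Y'$ in $\mathcal D(\emptyset)$. Otherwise, let $M'$ be its restriction to one node of $X(\emptyset)$, and note that $Y$ extends $M'$. If the domain of $M$ avoids $X(M')$, we find $Y'$ in $\mathcal D(M')$. In the remaining case both nodes of $M$ lie in $X^\Sigma$, and we take $Y'=Y$.

The lemma follows with $C_g=X^{\{*\}}$ and $W_g=C_g\cup X^{\Gamma\cup\{*\}}$. ∎

For an input gate $g$, let $C_g=W_g$ consist of the endpoints of its edge that lie in the layers. For an internal gate $g$, let $\overline W_g$ be the union of the sets $W$ of $g$ and of its two children, and define $\overline C_g$ similarly. Given a track, let $K_j$ be the number of internal gates $g$ with $v_{j-1},v_j\in\overline C_g$.

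**Lemma 2** *There is a track such that*

*(T1) every set $\overline W_g$ contains at most two of its nodes;*

*(T2) $\sum_jK_j=O(S\log^4w/(wD))$;*

*(T3) the circuit is correct on at least $7/8$ of the paths that follow it.*

**Proof.** A random track contains three given nodes with probability at most $1/(wD^2)$. So (T1) fails with probability $O(S\theta^{-15}\log^6w/(wD^2))$. This is below $1/4$, because $S\le wD^{3/2}$ and $\kappa$ is large.

The track uses a given link with probability $1/(wD)$, and each $\overline C_g$ spans $O(\log^4w)$ links. By Markov's inequality, (T2) with a suitable constant fails with probability at most $1/4$. By the same inequality, (T3) fails with probability at most $8w^{-4}$. ∎

Fix such a track. From now on all paths follow it, and we identify a path with its cost sequence $(z_1,\dots,z_H)$. Put $A_g=\{j:v_j\in W_g\}$, so that $|A_g|\le2$.

A *pattern* is a marking of the track nodes. We say that gate $g$ *separates* a path $p$ from a pattern $P$ if $g(Y)<g(p)$ for some $Y\in\mathcal Y_g$ that agrees with $P$ on the nodes $v_j$, $j\in A_g$. This depends on $P$ only through those nodes.

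**Lemma 3** *Suppose that $g$ separates $p$ from $P$.*

*(a) If $g$ is an input, then its edge lies on $p$ and is unavailable under $P$. Otherwise, a child of $g$ separates $p$ from $P$.*

*(b) Some track node $v\in C_g$ has $P(v)\ne*$.*

**Proof.** For an input we have $g(p)=1$ and $g(Y)=0$, and both claims follow from the definitions.

Let $g$ be internal. Apply Lemma 1(a) to the restriction of $P$ to $\overline W_g$, which has at most two nodes by (T1). We obtain $Y'\in\mathcal Y_{g-1}$ with $g(Y')<g(p)$. By monotonicity, some child $g'$ has $g'(Y')<g'(p)$. Since $\mathcal Y_{g-1}\subseteq\mathcal Y_{g'}$, this proves (a).

The all-$*$ pattern makes every edge of $p$ available. So, by (a), no gate separates $p$ from it. If (b) failed, we could apply Lemma 1(b) to the all-$*$ marking of the track nodes in $\overline W_g$. A child of $g$ would then separate $p$ from the all-$*$ pattern, a contradiction. ∎

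Let $\Gamma_j=\{-\sigma_j,\dots,N\}^d\subseteq\Gamma$. If $y\in\Gamma_j$ and $z\in Z_j$, then $y-z\in\Gamma_{j-1}$. For $y\in\Gamma_j$ we use two patterns.

- The pattern $[j,y]$ marks $v_j$ by $y$ and all other track nodes by $*$.
- For $j\ge2$, the pattern $[j,y]_p$ differs from $[j,y]$ by marking $v_{j-1}$ by $y-z_j$. It makes the $j$-th edge of $p$ available.

We call $(p,y)$ *live at $j$* if some gate $g$ with $j-1\notin A_g$ separates $p$ from $[j,y]$. The next lemma moves a live pair one layer towards the source, through one of the gates counted by $K_j$.

**Lemma 4** *Let $j\ge2$, $y\in\Gamma_j$, $I=\{j-1,j\}$ and $P=[j,y]_p$.*

*(a) If $(p,y)$ is live at $j$, then $(p,y-z_j)$ is live at $j-1$. Moreover, $p$ is separated from $P$ by an internal gate $g$ with $A_g\subseteq I$ and $v_{j-1},v_j\in\overline C_g$.*

*(b) If a gate $g$ with $A_g\subseteq I$ separates $p$ from $P$, then $(p,y-z_j)$ is live at $j-1$.*

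**Proof.** Suppose that a gate with $A_g=I$ separates $p$ from $P$. It is not an input, since the $j$-th edge of $p$ is available under $P$. So one of its children separates $p$ from $P$, and by (T1) this child has $A\subseteq I$. Lemma 3(b) excludes $A=\emptyset$.

Hence, from any separating gate with $A\subseteq I$, we can *descend* through such gates to one with $A=\{j-1\}$ or $A=\{j\}$. In the first case, $(p,y-z_j)$ is live at $j-1$. In the second, the gate witnesses that $(p,y)$ is live at $j$. Thus (b) follows from (a).

For (a), let $g_0$ be the earliest gate witnessing that $(p,y)$ is live at $j$. By Lemma 3(b), $v_j\in C_{g_0}$. The only edge of $p$ that is unavailable under $[j,y]$ is the $j$-th, and its input gate has $A=I$. So $g_0$ is internal, and one of its children separates $p$ from $[j,y]$. The set $A$ of this child contains $j$ by Lemma 3(b), and contains $j-1$ by the choice of $g_0$. By (T1), the track nodes in $\overline W_{g_0}$ are exactly $v_{j-1}$ and $v_j$. In particular, $A_{g_0}=\{j\}$.

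It follows that $g_0$ also separates $p$ from $P$. So does some child $g_1$, which has $A_{g_1}\subseteq I$. Descend from it along $g_1,\dots,g_k$. By the choice of $g_0$, we end with $A_{g_k}=\{j-1\}$. This proves the first claim.

Let $i$ be the last index with $v_j\in C_{g_i}$. Then $i<k$, and Lemma 3(b) gives $v_{j-1}\in C_{g_{i+1}}$. The gate $g=g_i$ proves the second claim. ∎

For a prefix $\pi=(z_1,\dots,z_j)$, write $x(\pi)=z_1+\dots+z_j$ and $\pi^-=(z_1,\dots,z_{j-1})$. Define its set of *displacements* by
$$L(\pi)=\{x(\pi)-y:\ y\in\Gamma_j,\text{ and }(p,y)\text{ is live at }j\text{ for some path }p\text{ extending }\pi\}.$$
The following four properties are all that the next subsection needs from the circuit.

**Lemma 5** *The sets $L(\pi)$ satisfy:*

*(P1) $L(\pi)\subseteq L(\pi^-)$ for every prefix of length at least two.*

*(P2) $u\le\Lambda\mathbf 1$ for all $u\in L(\pi)$.*

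*(P3) For each $j<H$, at least $7/8$ of the prefixes of length $j$ have $0\in L(\pi)$.*

*(P4) Let $j$ be a test layer. The pairs $(\pi,u)$, with $\pi$ of length $j$ and $u\in L(\pi)$, can be colored with $K_j$ colors so that any two pairs $(\pi,u),(\pi',u')$ of the same color satisfy*
$$u'+x(\pi)-x(\pi')\in L(\pi^-)\quad\text{or}\quad u+x(\pi')-x(\pi)\in L(\pi'^-).$$

**Proof.** (P1) is the first claim of Lemma 4(a).

If $(p,y)$ is live at 1, then Lemma 3(a) leads to an edge of $p$ that is unavailable under $[1,y]$. This must be the first edge, so $z_1-y\le\Lambda\mathbf 1$. Together with (P1), this gives (P2).

For (P3), let the circuit be correct on $p$, let $y=\mathbf c(p)$, and let $g$ be the output gate of $t_{v_H,y}$. Every marking of at most three nodes extends to a member of $\mathcal Y_S$, because $\theta^3>3w^{-4}$. Hence $g$ separates $p$ from every pattern that marks $v_H$ by $y$. Applying Lemma 3(b) to $[H,y]$ gives $H\in A_g$. So either $(p,y)$ is live at $H$, or $A_g=\{H-1,H\}$. In both cases Lemma 4 gives $0\in L(p^-)$. Now use (P1) and (T3).

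For (P4), let $y=x(\pi)-u$ and choose a path $p$ extending $\pi$ such that $(p,y)$ is live at $j$. Color $(\pi,u)$ by the gate provided by Lemma 4(a). Suppose that $(\pi',u')$, with corresponding $p'$ and $y'$, receives the same gate $g$, and assume by symmetry that $g(p)\ge g(p')$. A test layer has only one cost, so $[j,y']_{p'}=[j,y']_p$. The gate $g$ separates $p'$ from this pattern, and hence it separates $p$ from it too. By Lemma 4(b), $x(\pi)-y'\in L(\pi^-)$, which is the first alternative. ∎

### 3.3 The number of colors

By (P1), the sets $L(\pi)$ shrink as the prefix grows. We measure them by a convex potential and show that their extreme points usually move slowly.

Let $Q=7d\Lambda$. For $a\in\mathbb R^d$ define
$$\Psi_a(u)=|(u+a)_+|^2,\qquad\Phi_a(\pi)=\max\{\Psi_a(u):u\in L(\pi)\cup\{0\}\},$$
and let $u_a(\pi)$ be the lexicographically first maximizer.

Let $a\in[Q,2Q]^d$. By (P1) and (P2), $\Phi_a$ does not increase as the prefix grows, and $0\le\Phi_a=O(\Lambda^2)$. We also have
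$$\tfrac Q2\mathbf 1\le u_a(\pi)+a\le3Q\mathbf 1.\tag{1}$$
The upper bound follows from (P2). For the lower bound, let $u=u_a(\pi)$. By (P2), each coordinate contributes at most $5Q\Lambda$ to $\Psi_a(u)-\Psi_a(0)$, and this difference is non-negative. Hence $(u_i+a_i)_+^2\ge Q^2-5dQ\Lambda\ge Q^2/4$ for every $i$.

Let $\pi$ end in a test layer $j$. For $1\le\ell\le J$, let $\pi_\ell$ be the part of $\pi$ that precedes the $\ell$-block containing $j$. We call $\pi$ *stable for $a$* if $0\in L(\pi)$ and, for all $1\le\ell\le J$,
$$\Phi_a(\pi_\ell)-\Phi_a(\pi)\le r_{\ell+2}^2\qquad\text{and}\qquad|u_a(\pi_\ell)-u_a(\pi)|\le r_{\ell+1}.\tag{2}$$

**Lemma 6** *For at least half of the test layers $j$, there is an $a\in[Q,2Q]^d$ for which at least $3/4$ of the prefixes of length $j$ are stable.*

**Proof.** Choose a test layer $j$, a path, and $a\in[Q,2Q]^d$ uniformly and independently. Let $\pi$ be the prefix of length $j$. Fix $\ell$ and put $\tau=r_{\ell+2}$.

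Along any path, the decreases of $\Phi_a$ over the $B^{2\ell+5}$ $\ell$-blocks sum to $O(\Lambda^2)$. These blocks contain equally many test layers. Therefore
$$\mathbb E[\Phi_a(\pi_\ell)-\Phi_a(\pi)]=O(\Lambda^2B^{-2\ell-5})=O(\tau^2/B),$$
and the first inequality in (2) fails with probability $O(1/B)$.

Now fix $\pi$ and consider the convex function $f(a)=\Phi_a(\pi_\ell)$. Its second differences
$$\psi_i(a)=f(a+\tau e_i)-2f(a)+f(a-\tau e_i)$$
are non-negative. On $[0,3Q]^d$, the function $f$ is $O(\Lambda)$-Lipschitz, so its first differences with step $\tau$ are $O(\Lambda\tau)$. The integral of $\psi_i$ over $a_i\in[Q,2Q]$ telescopes to two integrals of first differences over intervals of length $\tau$. Hence $\mathbb E_a\psi_i=O(\tau^2)$.

Suppose that the first inequality in (2) holds. Let $u,u'$ be the vectors $u_a(\pi_\ell),u_a(\pi)$, in either order. Both lie in $L(\pi_\ell)\cup\{0\}$. By (1) and convexity,
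$$f(a+\tau e_i)\ge\Psi_a(u)+2\tau(u_i+a_i),\qquad f(a-\tau e_i)\ge\Psi_a(u')-2\tau(u'_i+a_i).$$
Add these and use $\Psi_a(u)+\Psi_a(u')\ge2f(a)-\tau^2$. We obtain $2\tau|u_i-u'_i|\le\tau^2+\psi_i(a)$. By Markov's inequality, the probability that the first inequality in (2) holds but $|u-u'|>B\tau=r_{\ell+1}$ is $O(1/B)$.

Summing over $\ell$, we see that (2) fails with probability $O(1/B)$. So for at least half of the test layers it fails with probability at most $1/8$. For each such layer, fix an $a$ that attains this bound, and use (P3). ∎

We now select many stable prefixes that need different colors. At each scale they branch orthogonally to the gradient of the potential, so that both signs in (P4) increase it.

**Lemma 7** *Every test layer $j$ as in Lemma 6 has $K_j=\Omega((B^J/\varepsilon)^{d-1})$.*

**Proof.** Fix $a$ as in Lemma 6 and omit it from subscripts. Let $\eta>0$ be a small constant depending on $d$ and $J$, and let $B$ be large in terms of $\eta$. The constants in $O(\cdot)$ in this proof do not depend on $\eta$.

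*Offsets.* The offsets of level 0 are the vectors
$$(14d+3)\Lambda\sum_{i<d}k_i(e_i-e_d),\qquad k_i\in\mathbb Z,\ 0\le k_i<\eta/\varepsilon.$$
They have length $O(\eta N)$.

For $\ell\ge1$, the offsets of level $\ell$ depend on the prefix $\rho$ that precedes the $\ell$-block containing $j$. Fix an orthonormal basis $b_1,\dots,b_{d-1}$ of the hyperplane orthogonal to $u(\rho)+a$. The offsets are the vectors
$$r_\ell\sum_{i<d}k_ib_i,\qquad k_i\in\mathbb Z,\ 0\le k_i<\eta B,$$
rounded to nearest integer points. Any two of them are at distance at least $r_\ell-\sqrt d$. Using (1), each such offset $o$ satisfies
$$|o|=O(\eta r_{\ell-1}),\qquad|\langle u(\rho)+a,\,o\rangle|=O(\Lambda).\tag{3}$$

*Prefixes.* An *index* specifies a tuple $(k_i)$ for each level $0,\dots,J$. There are at least $(\eta/\varepsilon)^{d-1}(\eta B)^{J(d-1)}$ indices.

Take a uniformly random prefix $\zeta$ of length $j$. Given an index, modify $\zeta$ for $\ell=0,1,\dots,J$ in turn. At step $\ell$, add the specified offset of level $\ell$ to the value of the shift that opens the $\ell$-block containing $j$; for $\ell=0$, use the 0-shift. The offset is computed from the prefix as modified so far. The construction fails if a value leaves its cube.

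Each value is uniform in its cube and independent of the offset added to it. So the construction fails with probability $O(\eta)$. Where it succeeds it is injective in $\zeta$, since the offsets can be recomputed from the result and subtracted. It therefore produces an unstable prefix with probability at most $1/4$.

For small $\eta$, we can thus fix $\zeta$ so that at least half of the indices produce stable prefixes. Each stable prefix $\pi$ has $u(\pi)\in L(\pi)$, because $0\in L(\pi)$.

*Colors.* Let two different indices produce stable prefixes $\pi$ and $\pi'$, with offsets $o_i$ and $o'_i$ at level $i$. Let $\ell$ be the first level at which the indices differ. Put $u'=u(\pi')$ and
$$\delta=x(\pi)-x(\pi')=\sum_{i=\ell}^J(o_i-o'_i).$$
We show that $u'+\delta\notin L(\pi^-)$. By symmetry and (P4), the pairs $(\pi,u(\pi))$ and $(\pi',u(\pi'))$ then have different colors, which proves the lemma.

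Suppose that $\ell=0$. The coordinates of $o_0-o'_0$ are multiples of $(14d+3)\Lambda$, sum to zero, and are not all zero. So one of them is at least $(14d+3)\Lambda$. The other levels contribute $O(\eta\Lambda)\le\Lambda$ in absolute value, and $u'\ge-14d\Lambda\mathbf 1$ by (1). Thus $u'+\delta$ has a coordinate of at least $2\Lambda$, and (P2) excludes it from $L(\pi^-)$.

Suppose that $\ell\ge1$. The two prefixes share $\rho=\pi_\ell=\pi'_\ell$, so $o_\ell$ and $o'_\ell$ are distinct offsets from the same family. The later levels contribute a vector of length $O(\eta r_\ell)$. Hence
$$r_\ell/2\le|\delta|\le Q/2.$$
By (2), all the vectors $u(\pi_i)$ and $u(\pi'_i)$ with $i\ge\ell$ lie within distance $3r_{\ell+1}$ of $u'$. For $u(\pi_i)$, pass through $u(\pi)$ and $u(\rho)$. Applying (3) to each offset in $\delta$ gives
$$|\langle u'+a,\delta\rangle|=O(\Lambda+\eta\,r_{\ell+1}r_{\ell-1})=O(B^{-2}+\eta)\,r_\ell^2.$$
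By (1), both $u'+a$ and $u'+a+\delta$ are non-negative. Therefore
$$\begin{aligned}\Psi(u'+\delta)&=\Psi(u')+2\langle u'+a,\delta\rangle+|\delta|^2\\&\ge\Phi(\rho)-r_{\ell+2}^2-O(B^{-2}+\eta)\,r_\ell^2+r_\ell^2/4\ >\ \Phi(\rho).\end{aligned}$$
So $u'+\delta\notin L(\rho)$, and $L(\pi^-)\subseteq L(\rho)$ by (P1). ∎

Combining the lemmas gives the lower bound.

**Theorem 1** *For every $d\ge2$ and $\gamma>0$ there are constants $R_0$ and $\kappa$ with the following property. Let $R=\min\{\sqrt h,1/\varepsilon\}\ge R_0$, and let $w\ge D\ge(\varepsilon^{-1}\log w)^\kappa$ with $w\ge2$. For suitable $J$ and $B$, and for every choice of links, the DAG of Section 3.1 has depth at most $h$ and integer costs in $[1,\varepsilon^{-3}]$, and every randomized monotone circuit for GAP on it has size*
$$\Omega\!\left(\frac{m\,R^{\,d-1-\gamma}}{\varepsilon^{d-1}\log^5n}\right).$$

**Proof.** Choose $J$ with $7(d-1)/(J+7)<\gamma$. Let $B$ be the largest power of two with $B^{J+7}\le R$. The depth is at most $B^{2J+6}\le R^2\le h$.

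Given a randomized circuit of size $S_0$, take $O(\log n)$ independent copies and a majority at each output, computed by additions and a threshold. Each output now errs with probability at most $n^{-7}$. By averaging, some deterministic circuit of size $S=O(S_0\log n)$ meets both correctness assumptions of Section 3.2.

If $S>wD^{3/2}$, then $S\ge m\varepsilon^{-2(d-1)}$, since $m=O(NwD)$ and $\kappa$ is large. Otherwise, (T2) and Lemmas 6 and 7 give
$$\frac{S\log^4w}{wD}=\Omega\!\left(T\,(B^J/\varepsilon)^{d-1}\right).$$
We have $m=O(TwD\log B)$, and the choice of $J$ gives $B^{J(d-1)}/\log B=\Omega(R^{d-1-\gamma})$. The bound on $S_0$ follows in both cases. ∎

### 3.4 Tightness and extensions

The matching upper bound uses the idea of Ashvinkumar [2] of letting the dynamic program compute an expectation over randomly discretized costs. We use two-point rounding in $d-1$ coordinates in place of his $d$ Poisson clocks. The proof is in the Appendix.

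**Theorem 2** *On every DAG of depth at most $h$, GAP has a deterministic monotone circuit of size $O(m(R/\varepsilon)^{d-1})$.*

**Corollary 1** *Let $\alpha,\beta\ge0$. GAP has monotone circuits of size $O(m\,n^{o(1)}h^\alpha\varepsilon^{-\beta})$, for all DAGs and all $\varepsilon$, if and only if $\beta\ge d-1$ and $2\alpha+\beta\ge2(d-1)$.*

**Proof.** Suppose that the two inequalities hold. Since $1\le R\le\sqrt h$ and $R\le1/\varepsilon$, we have
$$R^{d-1}\le R^{2\alpha}R^{\beta-(d-1)}\le h^\alpha\varepsilon^{-(\beta-d+1)},$$
and Theorem 2 applies.

Conversely, fix $0<\lambda\le1$. Apply Theorem 1 with $h=\lceil\varepsilon^{-2\lambda}\rceil$ and $w=D=\lceil\varepsilon^{-2\kappa}\rceil$, and let $\varepsilon\to0$. Since $n$ is polynomial in $1/\varepsilon$ and $\gamma$ is arbitrary, we get $2\alpha\lambda+\beta\ge(1+\lambda)(d-1)$. Now take $\lambda=1$ and $\lambda\to0$. ∎

Parallel edges are not essential. Doubling all costs and the budget, and splitting each edge into two equal halves, gives a simple DAG with $O(n)$ edges and twice the depth, to which the same bound applies.

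Theorem 1 has three limits.

- It uses the outputs at many nodes, so it does not cover the single-pair problem.
- Its graphs are much wider than they are deep, so Corollary 1 concerns the exponent of $h$ and not that of $n$.
- It is not a bound for general algorithms. Indeed, when $D=w$ and $\kappa$ is large, fast rectangular matrix multiplication [4] propagates exact tables through these instances in time $m^{1+o(1)}$.

## 4 Applications

In this section, a *monotone program* is a monotone circuit whose inputs are the last costs $c_d(e)$. The graph and the other costs are built into it. The program outputs a number $\mathrm{val}(t)$ for each node $t$.

Such a program can be run on an input of GAP by replacing $c_d(e)$ with $3N$ for every unavailable edge $e$. After all values are negated, this is a monotone circuit in the availability bits, with $O(m)$ additional gates.

### 4.1 Multiple Constrained Optimal Paths

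Let $\mathrm{opt}_b(t)$ be the least value of $c_d(p)$ over all $s$-$t$ paths $p$ with $c_i(p)\le b$ for every $i<d$. If there is no such path, then $\mathrm{opt}_b(t)=\infty$, which we allow as a value.

**Corollary 2** *On the DAGs of Theorem 1, every monotone program that guarantees*
$$\mathrm{opt}_{(1+\varepsilon)N}(t)\le\mathrm{val}(t)\le(1+\varepsilon)\,\mathrm{opt}_N(t)\quad\text{for all }t$$
*has size $\Omega(m\,\varepsilon^{-(d-1)}R^{d-1-\gamma}/\log^5n)$. For $d=2$ and $h\ge\varepsilon^{-2}$, this is $\Omega(m\,\varepsilon^{-2+\gamma}/\log^5n)$.*

**Proof.** Output 1 iff $\mathrm{val}(t)\le(1+\varepsilon)N$. An available path of cost at most $N\mathbf 1$ forces this answer. Conversely, this answer implies a path of modified cost at most $(1+\varepsilon)N\mathbf 1$. That path is available, because $(1+\varepsilon)N<3N$. So the circuit solves GAP. ∎

### 4.2 Non-Additive Shortest Paths

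Consider the utility $\mathcal U(x)=\sum_{i=1}^dx_i^\Delta$, which belongs to the family treated in [19]. Let $\mathrm{opt}(t)$ be the least value of $\mathcal U(\mathbf c(p))$ over all $s$-$t$ paths.

**Corollary 3** *For every $\gamma>0$ and all sufficiently large $\Delta$, there are DAGs of size polynomial in $\Delta$ on which every monotone program that guarantees $\mathrm{opt}(t)\le\mathrm{val}(t)\le2\,\mathrm{opt}(t)$ for all $t$ has size $\Omega(m\,\Delta^{2(d-1)-\gamma}/\log^5n)$.*

**Proof.** Apply Theorem 1 with $\varepsilon=2\ln(2d)/\Delta$, $h=\lceil\varepsilon^{-2}\rceil$ and $w=D=\lceil\varepsilon^{-2\kappa}\rceil$. If GAP requires the answer 1 at $t$, then $\mathrm{val}(t)\le2dN^\Delta$. If it requires 0, then $\mathrm{val}(t)>(1+\varepsilon)^\Delta N^\Delta\ge2dN^\Delta$. So a threshold on $\mathrm{val}(t)$ solves GAP. ∎

## A APPENDIX

### A.1 Proof of Theorem 2

Scale the costs so that $N=1$. For $x\in\mathbb R^d$, let $\bar x$ be the mean of its coordinates, and let $\omega(x)=(x_i-\bar x)_{i<d}$. For $q\in\mathbb R^{d-1}$, let
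$$\varphi(q)=\max\Big\{q_1,\dots,q_{d-1},\,-\sum_iq_i\Big\}.$$
The function $\varphi$ is non-negative and 1-Lipschitz in the $\ell_1$ norm, and $\max_ix_i=\bar x+\varphi(\omega(x))$.

Put $\lambda=c_0\varepsilon/R$, where $c_0=(16d)^{-2}$. For each edge $e$, let $\xi_e$ be the random vector obtained by rounding each coordinate of $\omega(\mathbf c(e))$, without bias, to one of the two nearest multiples of $\lambda$. Rounding a number $b$ in this way has variance at most $\min\{\lambda^2,\lambda|b|\}$. Hence
$$\mathbb E\,|\xi_e-\omega(\mathbf c(e))|^2\le\min\{d\lambda^2,\ 2d\lambda\,\bar{\mathbf c}(e)\}.\tag{4}$$

**The recurrence.** For $q\in\lambda\mathbb Z^{d-1}$ with $\|q\|_\infty>2$, put $F_v(q)=3$ for all nodes $v$. For the remaining grid points, put $F_s(q)=\varphi(q)$ and, for $v\ne s$,
$$F_v(q)=\min\Big\{3,\ \min_{e=(v',v)\text{ available}}\big(\bar{\mathbf c}(e)+\mathbb E\,F_{v'}(q+\xi_e)\big)\Big\}.$$
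The output at $t$ is 1 iff $F_t(0)\le1+\varepsilon/2$.

Each expectation is a fixed convex combination of at most $2^{d-1}$ entries. Evaluating the values $-F_v(q)$ in topological order therefore gives a deterministic monotone circuit of size $O(m\lambda^{-(d-1)})=O(m(R/\varepsilon)^{d-1})$.

**The error.** Consider a walker that starts at $t$ with $q=0$ and moves backwards along available edges. On edge $e$, it pays $\bar{\mathbf c}(e)$ and adds a fresh sample of $\xi_e$ to $q$. It pays 3 and stops if it gives up or if $\|q\|_\infty>2$. Otherwise it stops at $s$ and pays $\varphi(q)$. By induction, $F_t(0)$ is the least expected payment over all adaptive strategies.

Let $p$ be the sequence of edges traversed, and let $\nu=q-\omega(\mathbf c(p))$ at the end. The vector $\nu$ is a sum of at most $h$ martingale differences. So (4) gives
$$\mathbb E|\nu|^2\le\min\{dh\lambda^2,\ 2d\lambda\,\mathbb E\,\bar{\mathbf c}(p)\}.$$
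Suppose that $\mathbb E\,\bar{\mathbf c}(p)\le2$. Using the first term if $R=\sqrt h$, and the second if $R=1/\varepsilon$, we get $\mathbb E|\nu|^2\le4dc_0\varepsilon^2$. Consequently,
$$\mathbb E\|\nu\|_1\le2d\sqrt{c_0}\,\varepsilon=\varepsilon/8.\tag{5}$$

**Correctness.** Suppose that an available $s$-$t$ path has cost at most $\mathbf 1$, and let the walker follow it. Then (5) applies. Every part of the path has $\|\omega\|_\infty\le1$, so $\|q\|_\infty>2$ implies $\|\nu\|_1>1$. In every outcome the payment is therefore at most $1+3\|\nu\|_1$. Thus $F_t(0)\le1+3\varepsilon/8$, and the output is 1.

Suppose now that no available $s$-$t$ path has cost at most $(1+\varepsilon)\mathbf 1$, but $F_t(0)\le1+\varepsilon/2$. All payments are non-negative, so an optimal strategy has $\mathbb E\,\bar{\mathbf c}(p)\le2$, and (5) applies. In every outcome the payment is at least $1+\varepsilon-\|\nu\|_1$. Thus $F_t(0)\ge1+7\varepsilon/8$, a contradiction. ∎
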